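\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{Rem}[thm]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\ot}{\otimes}
\newcommand{\out}{{\boxtimes}_O^k}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}

\begin{document}

\title[Mean States at Every Rate]{Mean States at Every Rate and a Quantum Central Limit Theorem with Many Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

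\begin{abstract}
The central limit theorem of Bu, Gu and Jaffe sends $N$ copies of an $n$-qudit state $\rho$ through discrete beam splitters and keeps one output. We ask what happens when a fraction $\alpha$ of the outputs is kept. For every prime local dimension we construct a canonical flag of subspaces of phase space. It defines states $\CM_\alpha(\rho)$ that lead from the mean state at $\alpha=0$ to $\rho$ at $\alpha=1$, and that can change only at $2n$ or fewer critical rates. For a uniformly random discrete interferometer and non-critical $\alpha$, two inputs give asymptotically identical outputs if their states $\CM_\alpha$ agree, and asymptotically orthogonal outputs otherwise. The first positive critical rate is the exact threshold for joint convergence to displaced copies of the mean state, and no interferometer exceeds it. We also obtain single-letter formulas for the output entropy, or Page curve, for R\'enyi orders $1\le p\le2$ and $p=\infty$. On pure states, the von Neumann Page curve at any $0<\alpha<1$ is a faithful, additive and asymptotically continuous magic monotone.
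\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A network of beam splitters has as many outputs as inputs, but a quantum central limit theorem (CLT) describes only one of them. In continuous-variable (CV) systems this output converges to a Gaussian state, by the theorem of Cushen and Hudson~\cite{CH71}. For discrete-variable (DV) systems, Bu, Gu and Jaffe~\cite{BGJ,BGJpnas} introduced a discrete beam splitter and its convolution $\boxtimes$. They proved that the repeated convolution of a zero-mean state $\rho$ converges to a stabilizer state $\CM(\rho)$, the mean state, at an exponential speed controlled by the magic gap. This theorem has since been extended to qubits~\cite{BGJtest} and to relative entropy~\cite{BGJruzsa}, and it has been used to sort states into classes~\cite{BJW}. Submodularity inequalities for the entropy of convolutions were proved by Goodarzi~\cite{Goodarzi}.

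The exponential speed suggests that $N$ inputs can produce far more than one copy of the limit. They cannot produce $N$ copies unless $\rho=\CM(\rho)$, because the network is unitary and $\CM(\rho)$ otherwise has larger entropy than $\rho$. This raises the question studied here.
\begin{quote}
\emph{How many outputs converge jointly to the mean state, and what do the outputs remember about $\rho$ when more of them are kept?}
\end{quote}
We show that the threshold is a positive fraction of $N$, and we compute it. Beyond the threshold the characteristic function of $\rho$ reappears in finitely many sharp steps, one subspace of phase space at a time.

The entropy of the retained outputs, as a function of their number, is a Page curve~\cite{Page}. In CV systems, Iosue, Ehrenberg, Hangleiter, Deshpande and Gorshkov computed the R\'enyi-2 Page curve of a random interferometer with squeezed Gaussian inputs~\cite{Iosue}. Our inputs are arbitrary DV states. The action of finite orthogonal groups on copies of a qudit system is central to the work of Gross, Nezami and Walter~\cite{GNW}. Their de Finetti theorem concerns invariant states, such as those obtained by averaging over the group. Here the interferometer is drawn once and is known to the observer.

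If $\rho$ is diagonal, the problem becomes the classical one of hashing several correlated sources with the same random linear map~\cite{KM,ILL}. In that setting Lalitha, Prakash, Vinodh, Kumar and Pradhan found a canonical chain of subspaces, determined by normalized entropies, that governs which linear combinations can be decoded~\cite{Lalitha}. Our flag extends their chain to noncommuting Weyl operators. Both are instances of the Harder--Narasimhan construction~\cite{HN}. For classical linear hashing in min-entropy, see~\cite{DD}.

\subsection{Main Results}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
& \bf $\alpha N$ outputs (this work) & \bf One output \cite{BGJ}\\
\hline
\bf Operation & random interferometer & repeated convolution\\
\hline
\bf What survives & $\CM_\alpha(\rho)$ & $\CM(\rho)=\CM_0(\rho)$\\
\hline
\bf Parameters & critical rates $\alpha_1,\dots,\alpha_{2n}$ & magic gap\\
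\hline
\end{tabular}
\vskip 5pt
\caption{Comparison with the one-output theorem.}
\end{table}

The local dimension $d$ is any prime, including $2$.

\begin{enumerate}[(1)]
\item In Definition~\ref{def:mean} we attach to every $n$-qudit state its critical rates and its mean states $\CM_\alpha(\rho)$. By Proposition~\ref{prop:flag}, $\CM_\alpha(\rho)$ is a stabilizer state whenever $\alpha<1/2$.

\item Theorem~\ref{thm:clt} is a CLT for $\alpha N$ outputs of a uniformly random interferometer, with an explicit error bound. It implies a zero--one law, Theorem~\ref{thm:zeroone}: at a non-critical rate, $\CM_\alpha(\rho)$ is a complete invariant of the asymptotic output.

\item Theorem~\ref{thm:threshold} identifies the threshold for joint convergence to the mean state. Below it a random interferometer succeeds. Above it every interferometer has exponentially small fidelity with the target.

\item Theorem~\ref{thm:page} determines the Page curve for the R\'enyi orders $p\in[1,2]\cup\{\infty\}$. For the von Neumann entropy, the error is exponentially small in $N$ away from the critical rates.

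\item These curves are additive under tensor products (Corollary~\ref{cor:add}). For pure states, Theorem~\ref{thm:monotone} shows that the whole von Neumann Page curve constrains asymptotic conversion by stabilizer protocols.
\end{enumerate}

\begin{Rem}
Our estimates hold for all $n$ and $N$. The error bound in the CLT is useful once $N$ is large compared with $\eta^{-2}n^2\ln d$, where $\eta$ is the distance from the critical rates. In all limits, $d$, $n$ and the input states are fixed. For $2<p<\infty$ we prove only the upper bound on the output entropy.
\end{Rem}

\section{Preliminaries}

Let $\CH=\mathbb C^d$, let $\chi(j)=e^{2\pi ij/d}$, and let $V=\Z_d^{2n}$ be the phase space of $\CH^{\ot n}$, with symplectic form $\langle\cdot,\cdot\rangle_s$. We use the Weyl operators $w(x)$, $x\in V$, of~\cite{BGJ}. They are orthonormal for the inner product $d^{-n}\Tr A^\dag B$. The product $w(x)w(y)$ equals $w(x+y)$ up to a phase, and
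\[
w(x)w(y)=\chi(\langle x,y\rangle_s)\,w(y)w(x)\;.
\]
The characteristic function of a state is $\Xi_\rho(x)=\Tr w(x)^\dag\rho$. A subspace $S\subseteq V$ is isotropic if $S\subseteq S^\perp$. Its Weyl operators can then be measured jointly, and $\pi_S(\rho)$ denotes the distribution of the outcome. As in~\cite{BGJ}, a stabilizer state is any mixture of pure stabilizer states.

The symbol $\log$ means the logarithm to base $d$. We write $H_p(\rho)=(1-p)^{-1}\log\Tr\rho^p$ for the R\'enyi entropy of order $p\in(0,\infty]$, with $H=H_1$ and $H_\infty$ defined by limits. We write $D$ for the relative entropy, $\norm{\cdot}_p$ for the Schatten norms, and $F(\rho,\sigma)=\norm{\sqrt\rho\sqrt\sigma}_1$ for the fidelity. The exponent conjugate to $p$ is $p'$.

\begin{Def}[\bf Twirl and restriction]
For subspaces $U,W\subseteq V$, put
\[
T_UX=\frac1{|U|}\sum_{u\in U}w(u)Xw(u)^\dag\;,\qquad
\rho_W=T_{W^\perp}\rho=\frac1{d^n}\sum_{x\in W}\Xi_\rho(x)\,w(x)\;.
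\]
When a reference system is present, the Weyl operators act trivially on it.
\end{Def}

Twirls satisfy $T_UT_{U'}=T_{U+U'}$, so $(\rho_W)_{W'}=\rho_{W\cap W'}$. They are mixtures of unitary channels, so they do not decrease any $H_p$. For a state $\omega$, every function of $T_U\omega$ commutes with $w(u)$ for $u\in U$. Hence
\begin{equation}\label{eq:DH}
D(\omega\|T_U\omega)=H(T_U\omega)-H(\omega)\;.
\end{equation}

\begin{Def}[\bf Mean state \cite{BGJ}]
Let $S_\rho=\{x\in V:|\Xi_\rho(x)|=1\}$. The mean state of $\rho$ is $\CM(\rho)=\rho_{S_\rho}$. The state $\rho$ has zero mean if $\Xi_\rho=1$ on $S_\rho$.
\end{Def}

It is shown in~\cite[\S3]{BGJ} that $S_\rho$ is an isotropic subspace, and that $\CM(\rho)$ is the normalized projection onto a stabilizer code containing the support of $\rho$.

We use two standard inequalities. The Araki--Lieb--Thirring inequality~\cite{Araki} states that $\Tr(BAB)^q\le\Tr B^qA^qB^q$ for $A,B\ge0$ and $q\ge1$. The Fannes--Audenaert inequality~\cite{Audenaert} implies that two states of $M$ qudits with $\frac12\norm{\rho-\sigma}_1=\delta$ satisfy
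\begin{equation}\label{eq:fannes}
|H(\rho)-H(\sigma)|\le M\delta+2\sqrt\delta\;.
\end{equation}

\section{Mean state at a given rate}

\subsection{The entropy of a subspace}

\begin{Def}[\bf Subspace entropy]
Given an $n$-qudit state $\rho$ and a subspace $W\subseteq V$, put
\[
r_p(W)=H_p(\rho_W)-n+\dim W\;,\qquad r=r_1\;.
\]
\end{Def}

The next lemma expresses this quantity through a purification. It identifies $r(W)$ with the entropy exchange~\cite{Schumacher} of the channel $T_W$. Its second formula is a form of Uhlmann's theorem.

\begin{lem}[\bf Purification formulas]\label{lem:pur}
Let $\Psi$ and $\Phi$ purify $\rho$ and $\sigma$ on a common reference system. Then
\[
r_p(W)=H_p\big(T_W\kb\Psi\Psi\big)\;,\qquad
F(\rho_W,\sigma_W)=\norm{T_W\kb\Psi\Phi}_1\;.
\]
\end{lem}

\begin{proof}
Let $\mathcal A$ be the $*$-algebra spanned by $\{w(x):x\in W\}$, viewed as a Hilbert space with this orthonormal basis. Let $R_a$ be right multiplication by $a\in\mathcal A$. The map $a\mapsto R_a$ preserves adjoints and reverses products. Checking on Weyl operators gives
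\[
\Tr R_a=\lambda^{-1}\Tr a\;,\qquad\text{where }\lambda=d^n/|W|\;.
\]
Define linear maps on $\mathcal A$ by $Aa=|W|^{-1/2}a\Psi$ and $Ba=|W|^{-1/2}a\Phi$. Then $AA^\dag=T_W\kb\Psi\Psi$ and $AB^\dag=T_W\kb\Psi\Phi$. The $(x,y)$ entry of $A^\dag A$ is $|W|^{-1}\Tr w(x)^\dag w(y)\rho_W$. Thus $A^\dag A=\lambda R_{\rho_W}$, and likewise $B^\dag B=\lambda R_{\sigma_W}$.

It follows that $\Tr(AA^\dag)^p=\lambda^{p-1}\Tr\rho_W^p$, which gives the first formula. By polar decomposition,
\[
\norm{AB^\dag}_1=\big\||A|\,|B|\big\|_1
=\lambda\big\|R_{\sqrt{\sigma_W}\sqrt{\rho_W}}\big\|_1=F(\rho_W,\sigma_W)\;.\qedhere
\]
\end{proof}

\begin{lem}[\bf Properties of the subspace entropy]\label{lem:r}
Let $W,W'$ be subspaces of $V$.
\begin{enumerate}[(1)]
\item If $W\subseteq W'$, then $0\le r_p(W')-r_p(W)\le\dim(W'/W)$.
\item $r(W)\ge0$, with equality if and only if $W\subseteq S_\rho$.
\item $r(W+W')+r(W\cap W')\le r(W)+r(W')$.
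\item For $S=W\cap W^\perp$, one has $r_p(S)=H_p(\pi_S(\rho))$ and $r_p(W)\ge r_p(S)+\frac12\dim(W/S)$.
\item If $\rho$ is pure, then $r_p(W^\perp)=r_p(W)+n-\dim W$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Twirls do not decrease entropy. Applied to the purification this gives the first inequality, and applied to $\rho_{W'}$ it gives the second.

(2) The state $T_W\kb\Psi\Psi$ is pure exactly when $\Psi$ is an eigenvector of every $w(x)$ with $x\in W$.

(3) Monotonicity of relative entropy under $T_{W^\perp}$ gives $D(\rho_W\|\rho_{W\cap W'})\le D(\rho_{W+W'}\|\rho_{W'})$. Now use~\eqref{eq:DH} on both sides.

(4) Put $s=\dim S$ and $\dim W=s+2m$. After a Clifford conjugation, $W$ corresponds to the $Z$ operators of the first $s$ qudits together with all Weyl operators of the next $m$ qudits. Then $\rho_W=\sigma\ot I/d^{n-s-m}$, where $\sigma$ is block diagonal and the traces of its blocks form the distribution $\pi_S(\rho)$. Hence $r_p(W)=H_p(\sigma)+m\ge H_p(\pi_S(\rho))+m$. Equality holds when $m=0$, which gives the formula for $r_p(S)$.

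(5) A pure state purifies itself, so $r_p(W)=H_p(T_W\rho)=H_p(\rho_{W^\perp})$.
\end{proof}

\subsection{The canonical flag}

For real $\alpha$, put $f_\alpha(W)=r(W)-\alpha\dim W$. Lemma~\ref{lem:r}(3) gives, for $\alpha\le\beta$,
\[
f_\alpha(W\cap W')+f_\beta(W+W')\le f_\alpha(W)+f_\beta(W')\;.
\]
So if $W$ minimizes $f_\alpha$ and $W'$ minimizes $f_\beta$, then $W+W'$ minimizes $f_\beta$. In particular, $f_\alpha$ has a largest minimizer, and this minimizer increases with $\alpha$.

\begin{Def}[\bf Mean state at rate $\alpha$]\label{def:mean}
Let $W_\alpha=W_\alpha(\rho)$ be the largest subspace minimizing $f_\alpha$. The mean state of $\rho$ at rate $\alpha$ is
\[
\CM_\alpha(\rho)=\frac1{d^n}\sum_{x\in W_\alpha}\Xi_\rho(x)\,w(x)\;.
\]
The critical rates are $\alpha_i=\inf\{\alpha:\dim W_\alpha\ge i\}$ for $1\le i\le2n$. The Page curve of order $p$ is
\[
\CP_p(\rho;\alpha)=\min_{W\subseteq V}\big[\,r_p(W)+\alpha(n-\dim W)\,\big]\;.
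\]
\end{Def}

\begin{prop}[\bf Properties of the flag]\label{prop:flag}
Let $\rho$ be an $n$-qudit state.
\begin{enumerate}[(1)]
\item The critical rates lie in $[0,1]$, and $\CM_0(\rho)=\CM(\rho)$, $\CM_1(\rho)=\rho$.
\item $\dim W_\alpha=\#\{i:\alpha_i\le\alpha\}$, and $\CP_1(\rho;\alpha)=\sum_{i=1}^{2n}\min\{\alpha,\alpha_i\}-n\alpha$.
\item For $\alpha<1/2$, the subspace $W_\alpha$ is isotropic and $\CM_\alpha(\rho)$ is a stabilizer state. For $\alpha\le1/2$,
\begin{equation}\label{eq:iso}
\CP_p(\rho;\alpha)=\min_{S\text{ isotropic}}\big[\,H_p(\pi_S(\rho))+\alpha(n-\dim S)\,\big]\;.
\end{equation}
\item If $\rho$ is pure, then $\CP_p(\rho;\alpha)=\CP_p(\rho;1-\alpha)$ and $\alpha_{2n+1-i}=1-\alpha_i$.
\item The smallest positive critical rate is
\begin{equation}\label{eq:gamma}
\gamma(\rho)=\min_{W\supsetneq S_\rho}\frac{r(W)}{\dim(W/S_\rho)}\;.
\end{equation}
\end{enumerate}
\end{prop}

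\begin{proof}
(1) By Lemma~\ref{lem:r}(1) and (2), we have $W_\alpha=0$ for $\alpha<0$, $W_0=S_\rho$, and $W_1=V$.

(2) The function $\alpha\mapsto\min_Wf_\alpha(W)$ is a minimum of finitely many affine functions. It vanishes for $\alpha\le0$. Its right derivative is $-\dim W_\alpha$, which is therefore right-continuous. Integration gives the formula.

(3) Let $S=W\cap W^\perp$. By Lemma~\ref{lem:r}(4), replacing $W$ by $S$ lowers $r_p(W)-\alpha\dim W$ by at least $(\frac12-\alpha)\dim(W/S)$. This proves~\eqref{eq:iso} and the isotropy. For isotropic $S$, the state $\rho_S$ is a mixture of normalized stabilizer projections.

(4) By Lemma~\ref{lem:r}(5), the expression defining $\CP_p$ is unchanged under $(W,\alpha)\mapsto(W^\perp,1-\alpha)$. The symmetry of the critical rates then follows from (2).

(5) For $\alpha\ge0$, we have $W_\alpha\ne S_\rho$ exactly when $f_\alpha(W)\le f_\alpha(S_\rho)$ for some $W\supsetneq S_\rho$.
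\end{proof}

\section{A framework for convolution with many outputs}

\subsection{Discrete interferometers}

We consider $N$ ports, each consisting of $n$ qudits. Their joint phase space is $V\ot\Z_d^N$. Let $\mathrm O_N$ be the group of $N\times N$ matrices over $\Z_d$ with $O^TO=I$.

\begin{Def}[\bf Convolution with $k$ outputs]
The discrete interferometer of $O\in\mathrm O_N$ is the Clifford unitary
\[
U_O\ket{\vec i_1,\dots,\vec i_N}=\Big|\sum_bO_{1b}\vec i_b,\ \dots,\ \sum_bO_{Nb}\vec i_b\Big\rangle\;,
\qquad\vec i_b\in\Z_d^n\;.
\]
For $1\le k\le N$, put
\[
\out\rho=\Tr_{k+1,\dots,N}\big[U_O\,\rho^{\ot N}U_O^\dag\big]\;.
\]
The symbol $\E_O$ denotes the uniform average over $\mathrm O_N$.
\end{Def}

The discrete beam splitter of~\cite{BGJ} is the interferometer of $\left[\begin{smallmatrix}s&t\\t&-s\end{smallmatrix}\right]$, where $s^2+t^2=1$. Every network of such beam splitters is therefore some $U_O$, and the repeated convolution is a case of $k=1$.

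Conjugation by $U_O$ sends $w(x)$ to $w((I\ot O)x)$, exactly for odd $d$ and up to sign for $d=2$. Let $C\subseteq\Z_d^N$ be the span of the first $k$ rows of $O$. Its orthogonal complement $C^\perp$ is the span of the other rows. The Weyl operators of the retained ports pull back to those labelled by $V\ot C$, so
\begin{equation}\label{eq:output}
U_O^\dag\Big(\out\rho\ot\frac{I}{d^{n(N-k)}}\Big)U_O
=(\rho^{\ot N})_{V\ot C}=T_{V\ot C^\perp}\,\rho^{\ot N}\;.
\end{equation}

The characteristic function of $\out\CM(\rho)$ has modulus one on $S_\rho\ot\Z_d^k$ and vanishes elsewhere. Hence $\out\CM(\rho)$ is a Weyl conjugate of $\CM(\rho)^{\ot k}$. It equals $\CM(\rho)^{\ot k}$ if $d$ is odd and $\rho$ has zero mean.

\begin{prop}[\bf Entropy bound for every interferometer]\label{prop:upper}
For all $O\in\mathrm O_N$ and $p\in(0,\infty]$,
\[
H_p(\out\rho)\le N\,\CP_p(\rho;k/N)\;.
\]
\end{prop}

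\begin{proof}
Let $\tilde r_p$ be the subspace entropy of $\rho^{\ot N}$. For any $W\subseteq V$, equation~\eqref{eq:output} and Lemma~\ref{lem:r}(1) give
\begin{equation}\label{eq:chain}
\begin{split}
H_p(\out\rho)+nk=\tilde r_p(V\ot C)&\le\tilde r_p(W\ot C)+k\codim W\\
&\le\tilde r_p(W\ot\Z_d^N)+k\codim W\;.
\end{split}
\end{equation}
The last expression is $Nr_p(W)+k(2n-\dim W)$.
\end{proof}

\subsection{Twirling over a random code}

Let $K_m$ be the span of $m$ independent uniform vectors in $\Z_d^N$. The following comparison, proved in \S\ref{app:count}, allows us to replace $C$ and $C^\perp$ by such spans.

\begin{lem}[\bf Comparison with a random code]\label{lem:compare}
Every nonnegative function $\varphi$ on the subspaces of $\Z_d^N$ satisfies
\[
\E_O\,\varphi(C)\le72\,\E\,\varphi(K_k)\;,\qquad
\E_O\,\varphi(C^\perp)\le72\,\E\,\varphi(K_{N-k})\;.
\]
\end{lem}

A twirl over $U\ot K_m$ imposes one condition for each subspace of $U$, and the associated states need not commute. We separate these conditions by M\"obius inversion. This adapts to the lattice of subspaces the decompositions used for multipartite decoupling by Cheng, Gao and Berta~\cite{CGB} and by Colomer and Winter~\cite{CW}. The use of interpolation for covering estimates follows Cheng and Gao~\cite{CG}. In the next two statements, each port may carry a reference system.

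\begin{lem}[\bf Decomposition of a random twirl]\label{lem:mobius}
Fix a subspace $U\subseteq V$. There are linear maps $\Theta_{U'}$ on the operators of $N$ ports, indexed by the subspaces $U'\subseteq U$, such that
\[
\sum_{U'}\Theta_{U'}=\mathrm{id}\;,\qquad\Theta_U=T_U^{\ot N}\;,\qquad\Theta_{U'}=\Theta_{U'}T_{U'}^{\ot N}\;.
\]
Each of them is a linear combination of the maps $T_{U''}^{\ot N}$ with $U''\subseteq U$. For $1\le p\le2$, $j=\dim(U/U')$, and every operator $Y$,
\[
\Big(\E\norm{T_{U\ot K_m}\Theta_{U'}Y}_p^p\Big)^{1/p}\le d^{6n^2}\,d^{-jm/p'}\norm Y_p\;.
\]
\end{lem}

\begin{proof}
Conjugation by Weyl operators is a unitary representation of the abelian group $U\ot\Z_d^N$ on the Hilbert--Schmidt space. The characters of this group are $u\ot g\mapsto\chi(\xi(u)\cdot g)$, where $\xi:U\to\Z_d^N$ is linear. Let $Y=\sum_\xi Y_\xi$ be the corresponding orthogonal decomposition, and put
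\[
\Theta_{U'}Y=\sum_{\xi:\ \ker\xi=U'}Y_\xi\;.
\]
The map $T_{U'}^{\ot N}$ keeps exactly the components with $\ker\xi\supseteq U'$. This gives the three identities. M\"obius inversion gives
\[
\Theta_{U'}=\sum_{U'\subseteq U''\subseteq U}(-1)^{l}d^{\,l(l-1)/2}\,T_{U''}^{\ot N}\;,\qquad l=\dim(U''/U')\;.
\]
A space of dimension $M$ has at most $d^{M^2}$ subspaces, and $l\le2n$. Since twirls contract the trace norm, the estimate follows for $p=1$.

The map $T_{U\ot K_m}$ keeps $Y_\xi$ if every generator of $K_m$ is orthogonal to the image of $\xi$, and annihilates it otherwise. If $\ker\xi=U'$, the first case has probability $d^{-jm}$. Thus
\[
\E\norm{T_{U\ot K_m}\Theta_{U'}Y}_2^2=d^{-jm}\norm{\Theta_{U'}Y}_2^2\le d^{-jm}\norm Y_2^2\;.
\]
Regard $Y\mapsto T_{U\ot K_m}\Theta_{U'}Y$ as a linear map into matrix-valued random variables, with trace $\E\Tr$. The noncommutative Riesz--Thorin theorem~\cite{PX} bounds its norm on $L^p$ by $M_1^{1-\theta}M_2^{\theta}$, where $M_1,M_2$ are its norms on $L^1,L^2$ and $\theta=2/p'$. This proves the general case.
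\end{proof}

\begin{prop}[\bf Covering]\label{prop:cover}
Let $\omega$ be a state of one port, let $U\subseteq V$, and let $0<\eta\le1$. Suppose that
\begin{equation}\label{eq:hyp}
H(T_U\omega)-H(T_{U'}\omega)\le\Big(\frac mN-\eta\Big)\dim(U/U')\qquad\text{for all }U'\subseteq U\;.
\end{equation}
If $X=(\omega^{\ot N})^{1/2}B$ with $\norm B_2\le1$, then
\[
\E\norm{T_{U\ot K_m}X-T_U^{\ot N}X}_1\le d^{10n^2}e^{-\eta^2N/200}\;.
\]
\end{prop}

\begin{proof}
By Lemma~\ref{lem:mobius}, the difference is the sum of the terms $T_{U\ot K_m}\Theta_{U'}X$ over $U'\subsetneq U$. There are at most $d^{4n^2}$ of them. Fix one, and put $j=\dim(U/U')$, $\omega'=T_{U'}\omega$ and $\tau=T_U\omega$.

The state $\tau$ is an average of $d^j$ conjugates of $\omega'$, one of which is $\omega'$ itself. So $\omega'\le d^j\tau$. By \eqref{eq:DH} and \eqref{eq:hyp}, we have $D(\omega'\|\tau)\le(m/N-\eta)j$. Lemma~\ref{lem:renyi} in the Appendix then provides $s\in(0,1)$ with
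\begin{equation}\label{eq:s}
d^{-sjm/N}\,\Tr\omega'^{\,1+s}\tau^{-s}\le e^{-\eta^2/48}\;.
\end{equation}
Inverses are taken on the support. Put $q=1+s$, and define $p\in(1,2)$ by $\frac1p=\frac1{2q}+\frac12$. Then $\frac1{p'}=\frac s{2q}$.

Write $\tau_N=\tau^{\ot N}$ and $Y=\tau_N^{-1/p'}\,T_{U'}^{\ot N}X$. The range of $T_{U'}^{\ot N}X$ lies in the support of $\tau_N$. Left multiplication by a power of $\tau_N$ commutes with the twirl over any subspace of $U\ot\Z_d^N$. Therefore
\[
T_{U\ot K_m}\Theta_{U'}X=\tau_N^{1/p'}\;T_{U\ot K_m}\Theta_{U'}Y\;.
\]
As $\|\tau_N^{1/p'}\|_{p'}=1$, H\"older's inequality and Lemma~\ref{lem:mobius} give
\begin{equation}\label{eq:term}
\E\norm{T_{U\ot K_m}\Theta_{U'}X}_1\le d^{6n^2}d^{-sjm/(2q)}\norm Y_p\;.
\end{equation}

To estimate $Y$, write $Y=Y_1Y_2$. Here $Y_1$ is the block row and $Y_2$ is the block column, both indexed by $z\in U'\ot\Z_d^N$, with respective entries
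\[
|U'|^{-N/2}\,\tau_N^{-1/p'}w(z)(\omega^{\ot N})^{1/2}\qquad\text{and}\qquad|U'|^{-N/2}\,Bw(z)^\dag\;.
\]
Then $\norm{Y_2}_2=\norm B_2\le1$ and $Y_1Y_1^\dag=(\tau^{-s/(2q)}\omega'\tau^{-s/(2q)})^{\ot N}$. The H\"older and Araki--Lieb--Thirring inequalities give
\[
\norm Y_p\le\norm{Y_1}_{2q}\norm{Y_2}_2\le\big(\Tr\omega'^{\,1+s}\tau^{-s}\big)^{N/(2q)}\;.
\]
By~\eqref{eq:s} and $2q\le4$, the right-hand side of~\eqref{eq:term} is at most $d^{6n^2}e^{-\eta^2N/192}$. Summing over $U'$ completes the proof.
\end{proof}

\section{Quantum central limit theorem with many outputs}

We apply Proposition~\ref{prop:cover} twice. Applied to $\rho$, it shows what the outputs forget. Applied to a purification of $\rho$, it shows what they remember. Put
\[
\varepsilon_N(\eta)=72\,d^{10n^2}e^{-\eta^2N/200}\;.
\]

\begin{thm}[\bf Central limit theorem at rate $\alpha$]\label{thm:clt}
Let $\rho$ be an $n$-qudit state, let $\alpha=k/N$, and let $0<\eta\le1$.
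\begin{enumerate}[(1)]
\item The outputs of $\rho$ and of $\CM_{\alpha+\eta}(\rho)$ satisfy
\[
\E_O\norm{\out\rho-\out\CM_{\alpha+\eta}(\rho)}_1\le\varepsilon_N(\eta)\;.
\]
\item Let $W=W_{\alpha-\eta}(\rho)$. For every $n$-qudit state $\sigma$,
\[
\E_O\,F(\out\rho,\out\sigma)\le F(\rho_W,\sigma_W)^N+\varepsilon_N(\eta)\;.
\]
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $W=W_{\alpha+\eta}$. For $W'\supseteq W$, the inequality $f_{\alpha+\eta}(W)\le f_{\alpha+\eta}(W')$ reads
\[
H(\rho_W)-H(\rho_{W'})\le(1-\alpha-\eta)\dim(W'/W)\;.
\]
This is~\eqref{eq:hyp} for $\omega=\rho$, $U=W^\perp$ and $m=N-k$. Take $X=\rho^{\ot N}$. Proposition~\ref{prop:cover} and Lemma~\ref{lem:compare} give
\[
\E_O\norm{T_{W^\perp\ot C^\perp}\rho^{\ot N}-(\rho_W)^{\ot N}}_1\le\varepsilon_N(\eta)\;.
\]
Applying the channel $T_{V\ot C^\perp}$ to both states, we obtain
\begin{equation}\label{eq:forget}
\E_O\norm{(\rho^{\ot N})_{V\ot C}-(\rho^{\ot N})_{W\ot C}}_1\le\varepsilon_N(\eta)\;.
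\end{equation}
The second state is the restriction of $(\rho_W)^{\ot N}$ to $V\ot C$. So the claim follows from~\eqref{eq:output}.

(2) Now let $W=W_{\alpha-\eta}$, and let $\Psi,\Phi$ purify $\rho,\sigma$ on $n$ reference qudits. For $W'\subseteq W$, minimality gives $r(W)-r(W')\le(\alpha-\eta)\dim(W/W')$. By Lemma~\ref{lem:pur}, this is~\eqref{eq:hyp} for $\omega=\kb\Psi\Psi$, $U=W$ and $m=k$. Taking $X=B=\kb\Psi\Phi^{\ot N}$, we obtain
\begin{equation}\label{eq:remember}
\E_O\norm{T_{W\ot C}\kb\Psi\Phi^{\ot N}-\big(T_W\kb\Psi\Phi\big)^{\ot N}}_1\le\varepsilon_N(\eta)\;.
\end{equation}
By Lemma~\ref{lem:pur}, the second operator has trace norm $F(\rho_W,\sigma_W)^N$. The first has trace norm $F\big((\rho^{\ot N})_{W\ot C},(\sigma^{\ot N})_{W\ot C}\big)$. This is at least $F(\out\rho,\out\sigma)$, by~\eqref{eq:output} and the monotonicity of fidelity.
\end{proof}

\begin{thm}[\bf Zero--one law]\label{thm:zeroone}
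Let $\rho,\sigma$ be $n$-qudit states, and suppose that $\alpha\in(0,1)$ is a critical rate of neither. If $N\to\infty$ and $k/N\to\alpha$, then
\[
\E_O\,\tfrac12\norm{\out\rho-\out\sigma}_1\longrightarrow
\begin{cases}
0\;,&\CM_\alpha(\rho)=\CM_\alpha(\sigma)\;,\\
1\;,&\CM_\alpha(\rho)\ne\CM_\alpha(\sigma)\;.
\end{cases}
\]
In both cases the convergence is exponentially fast in $N$.
\end{thm}

\begin{proof}
Put $W=W_\alpha(\rho)$ and $W'=W_\alpha(\sigma)$. For small fixed $\eta$ and large $N$, these subspaces do not change when $\alpha$ is replaced by $k/N\pm\eta$. The first case now follows from Theorem~\ref{thm:clt}(1).

In the second case we claim that $\rho_W\ne\sigma_W$ or $\rho_{W'}\ne\sigma_{W'}$. Suppose that both were equalities. With superscripts indicating the state,
\[
f^\rho_\alpha(W')=f^\sigma_\alpha(W')\le f^\sigma_\alpha(W)=f^\rho_\alpha(W)\;.
\]
Hence $W'\subseteq W$, and by symmetry $W=W'$. This would give $\CM_\alpha(\rho)=\CM_\alpha(\sigma)$, so the claim holds. By Theorem~\ref{thm:clt}(2), with the states interchanged if necessary, the expected fidelity of the outputs is exponentially small. Finally, the trace distance of two states is at least one minus their fidelity.
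\end{proof}

\begin{thm}[\bf Threshold for convergence to the mean state]\label{thm:threshold}
Let $\gamma(\rho)>0$ be given by~\eqref{eq:gamma}, and let $N\to\infty$ with $k/N\to\alpha$.
\begin{enumerate}[(1)]
\item If $\alpha<\gamma(\rho)$, then $\E_O\norm{\out\rho-\out\CM(\rho)}_1\to0$ exponentially fast.
\item If $\alpha>\gamma(\rho)$, then $\max_{O\in\mathrm O_N}F\big(\out\rho,\out\CM(\rho)\big)\to0$ exponentially fast.
\end{enumerate}
For odd $d$ and zero-mean $\rho$, the target $\out\CM(\rho)$ is $\CM(\rho)^{\ot k}$.
\end{thm}

\begin{proof}
We have $\CM_\beta(\rho)=\CM(\rho)$ for $0\le\beta<\gamma(\rho)$, so (1) follows from Theorem~\ref{thm:clt}(1).

For (2), note that the target is a normalized projection of rank $M=d^{k(n-\dim S_\rho)}$, and that its range contains the support of $\out\rho$. For $\frac12<q<1$, H\"older's inequality gives
\[
F\big(\out\rho,\out\CM(\rho)\big)=M^{-1/2}\Tr(\out\rho)^{1/2}
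\le d^{\frac{1-q}{2q}\left(H_q(\out\rho)-\log M\right)}\;.
\]
Let $W$ attain the minimum in~\eqref{eq:gamma}, and put $j=\dim(W/S_\rho)$. Proposition~\ref{prop:upper} gives $H_q(\out\rho)-\log M\le Nr_q(W)-kj$. Since $r(W)=\gamma(\rho)j<\alpha j$, we may fix $q<1$ with $r_q(W)<\alpha j$.
\end{proof}

\begin{cor}[\bf No magic below rate one half]
If $\eta>0$ and $k/N+\eta<1/2$, then for every $n$-qudit state $\rho$ there is a stabilizer state $\sigma$, independent of $O$, such that $\E_O\norm{\out\rho-\out\sigma}_1\le\varepsilon_N(\eta)$. Each $\out\sigma$ is a stabilizer state.
\end{cor}

\begin{proof}
Take $\sigma=\CM_{k/N+\eta}(\rho)$ and use Proposition~\ref{prop:flag}(3). Clifford unitaries and partial traces preserve stabilizer states.
\end{proof}

\section{The Page curve}

\subsection{Entropy of the outputs}

We now show that a random interferometer nearly attains the bound of Proposition~\ref{prop:upper}. For the min-entropy we need to control products of displaced states whose displacements satisfy arbitrary linear relations. Write $\rho^{[u]}=w(u)\rho\,w(u)^\dag$. The proof below uses the past and future subcodes of a linear code, as in the trellis theory of Forney and Trott~\cite{FT}.

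\begin{lem}[\bf Products along a linear code]\label{lem:trellis}
Let $(u_1,\dots,u_t)$ be uniform on a subspace $L\subseteq V^t$. Put
\[
U_i^+=\{u_i:u\in L,\ u_1=\dots=u_{i-1}=0\}\;,\quad
U_i^-=\{u_i:u\in L,\ u_{i+1}=\dots=u_t=0\}\;.
\]
Then $\sum_i\codim U_i^+=\sum_i\codim U_i^-=\codim L$, and
\[
\norm{\E\,\rho^{[u_1]}\cdots\rho^{[u_t]}}_\infty
\le\prod_{i=1}^t\big\|T_{U_i^+}\rho\big\|_\infty^{1/2}\,\big\|T_{U_i^-}\rho\big\|_\infty^{1/2}\;.
\]
\end{lem}

\begin{proof}
Given $u_1,\dots,u_{i-1}$, the coordinate $u_i$ is uniform on a coset of $U_i^+$. Given $u_{i+1},\dots,u_t$, it is uniform on a coset of $U_i^-$. In particular $|L|=\prod_i|U_i^+|=\prod_i|U_i^-|$, which is the first claim.

Fix a unit vector $\varphi$, and define the random vectors
\[
\varphi_i=\E\big[\rho^{[u_{i+1}]}\cdots\rho^{[u_t]}\varphi\;\big|\;u_1,\dots,u_i\big]\;,\qquad0\le i\le t\;.
\]
By definition $\varphi_i$ is a function of $u_1,\dots,u_i$. It is also a function of $u_{i+1},\dots,u_t$. Indeed, the conditional expectation is an average over translations by a subspace of $L$. It therefore preserves invariance under translation by $\{u\in L:u_{i+1}=\dots=u_t=0\}$.

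We have $\varphi_{i-1}=\E[\rho^{[u_i]}\varphi_i\mid u_1,\dots,u_{i-1}]$. Since $\rho^{[u_i]}\ge0$, the Cauchy--Schwarz inequality gives
\[
\E\norm{\varphi_{i-1}}^2=\E\langle\varphi_{i-1},\rho^{[u_i]}\varphi_i\rangle
\le\big(\E\langle\varphi_{i-1},\rho^{[u_i]}\varphi_{i-1}\rangle\big)^{1/2}
\big(\E\langle\varphi_i,\rho^{[u_i]}\varphi_i\rangle\big)^{1/2}\;.
\]
Condition on $u_1,\dots,u_{i-1}$ in the first factor, and on $u_{i+1},\dots,u_t$ in the second. In each case the vector is fixed, and $\rho^{[u_i]}$ averages to a Weyl conjugate of $T_{U_i^+}\rho$ or $T_{U_i^-}\rho$, respectively. Hence
\[
\E\norm{\varphi_{i-1}}^2\le\big\|T_{U_i^+}\rho\big\|_\infty\big\|T_{U_i^-}\rho\big\|_\infty\,\E\norm{\varphi_i}^2\;.
\]
Iterate this from $\varphi_t=\varphi$ to $\varphi_0=\E\,\rho^{[u_1]}\cdots\rho^{[u_t]}\varphi$.
\end{proof}

\begin{thm}[\bf Page curve]\label{thm:page}
Let $\rho$ be an $n$-qudit state, and let $\alpha=k/N$. The deficit
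\[
\Delta_p=N\,\CP_p(\rho;\alpha)-H_p(\out\rho)
\]
is nonnegative for every $O$, and it satisfies the following bounds.
\begin{enumerate}[(1)]
\item If $0<\eta\le1$ and no critical rate lies in $[\alpha-\eta,\alpha+\eta]$, then $\E_O\Delta_1\le8nN\sqrt{\varepsilon_N(\eta)}$.
\item For $1<p\le2$, one has $\E_O\Delta_p\le27n^2/(p-1)$.
\item $\E_O\Delta_\infty\le16n^2\sqrt N$.
\end{enumerate}
Consequently, let $p\in[1,2]\cup\{\infty\}$, and let $k/N$ tend to any $\beta\in[0,1]$, critical or not. Then $N^{-1}H_p(\out\rho)\to\CP_p(\rho;\beta)$ in mean and in probability.
\end{thm}

\begin{proof}
Nonnegativity is Proposition~\ref{prop:upper}.

(1) Here $W=W_\alpha$ equals $W_{\alpha\pm\eta}$, and $\Delta_1$ is the total loss in the two inequalities of~\eqref{eq:chain}. The first loss is the entropy difference between the two states in~\eqref{eq:forget}. By Lemma~\ref{lem:pur}, the second is the entropy difference between the two states in~\eqref{eq:remember} with $\Phi=\Psi$. These are states of at most $2nN$ qudits. By~\eqref{eq:fannes} and Jensen's inequality, each loss has expectation at most $4nN\sqrt{\varepsilon_N(\eta)}$.

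For the other two parts, put $m=N-k$ and $\hat\rho=T_{V\ot C^\perp}\rho^{\ot N}$, and let
\[
Q_p=\min_{W\subseteq V}\big[\,m\dim W+NH_p(\rho_W)\,\big]=N\,\CP_p(\rho;\alpha)+nm\;.
\]
By~\eqref{eq:output}, we have $\Delta_p=Q_p-H_p(\hat\rho)$.

(2) Apply Lemma~\ref{lem:mobius} with $U=V$, $U'=W^\perp$ and $Y=(\rho_W)^{\ot N}$. Then $j=\dim W$ and $\norm Y_p=d^{-NH_p(\rho_W)/p'}$. Summing over $W$ by Minkowski's inequality gives
\[
\Big(\E\norm{T_{V\ot K_m}\rho^{\ot N}}_p^p\Big)^{1/p}\le d^{10n^2}d^{-Q_p/p'}\;.
\]
Lemma~\ref{lem:compare} and $72\le d^7$ now give $\E_O\Tr\hat\rho^{\,p}\le d^{27n^2}d^{-(p-1)Q_p}$. Jensen's inequality proves the claim.

(3) Fix an integer $t\ge1$, and let $g_1,\dots,g_m$ be the generators of $K_m$. The twirl $T_{V\ot K_m}$ averages over the displacements $\sum_lv_l\ot g_l$, with independent uniform $v_l\in V$. Expanding the $t$-th power of $T_{V\ot K_m}\rho^{\ot N}$ introduces $t$ independent copies of each $v_l$. Collect them into a uniform vector $\mathbf v_l\in V^t$, and let $L$ be the span of $\mathbf v_1,\dots,\mathbf v_m$.

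Condition on the $\mathbf v_l$. The $t$ displacements at port $b$ form the vector $\sum_lg_l(b)\mathbf v_l$. This vector is uniform on $L$, independently for different ports. The span equals a given subspace $L$ with probability at most $d^{-m\codim L}$. Therefore
\[
\E\Tr\big(T_{V\ot K_m}\rho^{\ot N}\big)^t
\le\sum_{L\subseteq V^t}d^{-m\codim L}\,\Big|\Tr\E_{u\in L}\,\rho^{[u_1]}\cdots\rho^{[u_t]}\Big|^N\;.
\]
The definition of $Q_\infty$ gives $\norm{T_U\rho}_\infty^N\le d^{m\codim U-Q_\infty}$ for all $U\subseteq V$. By Lemma~\ref{lem:trellis}, each summand is then at most $d^{nN-tQ_\infty}$. There are at most $d^{4n^2t^2}$ summands. Since $\norm{\hat\rho}_\infty^t\le\Tr\hat\rho^{\,t}$, Lemma~\ref{lem:compare} and Jensen's inequality give
\[
\E_O\Delta_\infty\le\frac{7+nN}{t}+4n^2t\;.
\]
Take $t=\lceil\sqrt N\rceil$.

The final assertion follows from (2) and (3) when $p>1$. For $p=1$, use $H\ge H_q$ for $q>1$, together with $\CP_q\to\CP_1$ as $q\downarrow1$.
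\end{proof}

\begin{cor}[\bf Additivity]\label{cor:add}
For $p\in[1,2]\cup\{\infty\}$ and $0\le\alpha\le1$,
\[
\CP_p(\rho\ot\sigma;\alpha)=\CP_p(\rho;\alpha)+\CP_p(\sigma;\alpha)\;.
\]
The critical rates of $\rho\ot\sigma$ are those of $\rho$ together with those of $\sigma$, counted with multiplicity. Moreover $\CM_\alpha(\rho\ot\sigma)=\CM_\alpha(\rho)\ot\CM_\alpha(\sigma)$.
\end{cor}

\begin{proof}
Up to the order of the qudits, $\out(\rho\ot\sigma)=\out\rho\ot\out\sigma$. So additivity follows from Theorem~\ref{thm:page}. By Proposition~\ref{prop:flag}(2), $\CP_1$ determines the critical rates. Thus $W_\alpha(\rho)\oplus W_\alpha(\sigma)$ is a minimizer for $\rho\ot\sigma$, and it has the dimension of the largest minimizer.
\end{proof}

\subsection{The Page curve as a measure of magic}

Let $\psi$ be pure. By Theorem~\ref{thm:page}, $\CP_1(\psi;\alpha)$ is the asymptotic entanglement per input between the retained and the discarded ports. For small $\alpha>0$ it equals $\alpha(n-\dim S_\psi)$, which is $\alpha$ times the stabilizer nullity~\cite{BCHK}. If the minimum in~\eqref{eq:iso} is restricted to $\dim S=n$, one obtains the smallest entropy of a stabilizer-basis measurement, a monotone studied in~\cite{Tarabunga}. The Page curve has both the additivity of the first quantity and the continuity of the second.

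A stabilizer protocol is a finite, adaptive and possibly randomized sequence of Clifford unitaries, preparations of $\ket0$, measurements of Weyl operators, and partial traces over qudits.

\begin{thm}[\bf The Page curve is a magic monotone]\label{thm:monotone}
Fix $0<\alpha<1$, and write $\CP=\CP_1(\,\cdot\,;\alpha)$. On pure states, $\CP$ is additive and Clifford invariant, and it has the following properties.
\begin{enumerate}[(1)]
\item $\CP(\psi)\ge0$, with equality if and only if $\psi$ is a stabilizer state.
\item If two pure $n$-qudit states satisfy $\frac12\norm{\psi-\phi}_1\le\delta$, then $|\CP(\psi)-\CP(\phi)|\le n\delta+2\sqrt\delta$.
\item Measuring a Weyl operator does not increase $\CP$ on average.
\item Let $\psi$ and $\phi$ be pure. If stabilizer protocols convert $\psi^{\ot m}$ into $\phi^{\ot\lfloor Rm\rfloor}$ with trace-norm error tending to zero as $m\to\infty$, then $R\,\CP(\phi)\le\CP(\psi)$.
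\end{enumerate}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:flag}(4), we may assume $\alpha\le1/2$ and use~\eqref{eq:iso}. Additivity is Corollary~\ref{cor:add}. Clifford invariance and (1) can be read off from~\eqref{eq:iso}. For (2), apply~\eqref{eq:fannes} to $\pi_S(\psi)$ and $\pi_S(\phi)$ for each $S$.

(3) Let $S$ be optimal for $\psi$, and suppose that $w(y)$ is measured. The subspace $S'=(S\cap y^\perp)+\Z_dy$ is isotropic, and $\dim S'\ge\dim S$. Consider the entropy of $\pi_{S'}$, averaged over the post-measurement states. It equals the entropy of the outcome of $S\cap y^\perp$ conditioned on the outcome of $w(y)$. This is at most $H(\pi_{S\cap y^\perp}(\psi))\le H(\pi_S(\psi))$. Now use $S'$ in~\eqref{eq:iso} for every post-measurement state.

(4) Measure each discarded qudit in the computational basis before removing it, without using the outcome later. This does not change the output. It writes the output as a mixture $\sum_b\lambda_b\phi_b$ of pure states. By (1), (3), additivity and Clifford invariance, $\sum_b\lambda_b\CP(\phi_b)\le m\,\CP(\psi)$. The target is pure, so its average overlap with the $\phi_b$ tends to one. Its average trace distance from them therefore tends to zero. By (2), we get $\sum_b\lambda_b\CP(\phi_b)\ge\lfloor Rm\rfloor\CP(\phi)-o(m)$.
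\end{proof}

\subsection{Examples}

\subsubsection{One qudit}
Let $h$ be the smallest entropy of a measurement of $\rho$ in one of the $d+1$ stabilizer bases. The subspaces of $V$ are $0$, the lines, and $V$ itself, with $r(V)=1+H(\rho)$. Hence
\[
\alpha_1=\min\Big\{h,\ \frac{1+H(\rho)}2\Big\}\;,\qquad\alpha_2=1+H(\rho)-\alpha_1\;.
\]
For a pure state, the von Neumann Page curve is $\min\{\alpha,h,1-\alpha\}$.

If $\rho$ is pure and $0<h<1/2$, there are three regimes. The state $\CM_\alpha(\rho)$ is maximally mixed for $\alpha<h$. It is $\rho$ dephased in the optimal basis for $h\le\alpha<1-h$, and it is $\rho$ for $\alpha\ge1-h$. The qubit state $(\ket0+e^{i\pi/4}\ket1)/\sqrt2$ has $h\approx0.60$, so it has a single transition, at $\alpha=1/2$.

\subsubsection{A large magic gap with a small threshold}
Fix $d$. By Hoeffding's inequality and a union bound, there is a multiset of $O(n)$ points in $\Z_d^n$ whose uniform distribution has all nontrivial Fourier coefficients of modulus at most $1/2$. Let $\rho$ be the corresponding diagonal state. For large $n$ it is not maximally mixed, and its magic gap is at least $1/2$. Taking for $W$ the subspace of $Z$ operators in~\eqref{eq:gamma} gives $\gamma(\rho)=O(n^{-1}\log n)$. So the magic gap does not bound the threshold from below uniformly in $n$.

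\subsubsection{Stabilizer fidelity}
For a pure state, equation~\eqref{eq:iso} gives
\[
d^{-\CP_\infty(\psi;1/2)}=\max_\Pi\frac{\langle\psi|\Pi|\psi\rangle}{\sqrt{\rank\Pi}}\;,
\]
where $\Pi$ runs over the projections onto stabilizer codes. For qubits, these ratios appear in the study of the multiplicativity of stabilizer fidelity by Bravyi et al.~\cite{Bravyi}. They call $\psi$ stabilizer-aligned when the maximum is attained at rank one, and they prove this for all states of at most three qubits. For such a state, Theorem~\ref{thm:page} gives the stabilizer fidelity an operational meaning. It is the limit in probability of the $N$-th root of the largest eigenvalue of the state of half of the outputs.

\section{Conclusion and open problems}

The mean state is the first member of a finite, canonical family of restrictions of $\rho$. At each non-critical rate, one member of this family determines the output of a random discrete interferometer and is determined by it. Several questions remain.

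(1) Does the limit in Theorem~\ref{thm:page} hold for $2<p<\infty$?

(2) Is $\E_O\Delta_1\le\epsilon nN$ once $N$ exceeds a bound depending only on $\epsilon$ and $d$? Our estimates require $N$ to grow with $n$.

(3) Which explicit or low-depth networks of discrete beam splitters attain $\gamma(\rho)$?

(4) What is the limiting behavior inside a critical window? For pure states with all critical rates equal to $1/2$, one may ask when Page's constant correction appears.

\section{Appendix}

\subsection{Counting interferometers}\label{app:count}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Write $|\mathrm O_m|=\theta_m\,d^{m(m-1)/2}$, with $\theta_0=1$. The orders of these groups are classical~\cite{MacWilliams}. For odd $d$,
\[
\theta_{2l+1}=2\prod_{i=1}^{l}(1-d^{-2i})\;,\qquad
\theta_{2l}=2(1\pm d^{-l})\prod_{i=1}^{l-1}(1-d^{-2i})\;,
\]
where the sign depends on $d$ and $l$. For $d=2$, one has $\theta_m=\prod_{i=1}^{\lceil m/2\rceil-1}(1-4^{-i})$. In all cases $\frac12\le\theta_m\le3$.

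The subspace $C$ is uniform on the orbit of a coordinate subspace, whose stabilizer is $\mathrm O_k\times\mathrm O_{N-k}$. So $C$ takes any given value with probability at most
\[
\frac{|\mathrm O_k|\,|\mathrm O_{N-k}|}{|\mathrm O_N|}\le18\,d^{-k(N-k)}\;.
\]
On the other hand, $K_k$ equals a given $k$-dimensional subspace with probability
\[
d^{-k(N-k)}\prod_{i=1}^k(1-d^{-i})\ge\tfrac14\,d^{-k(N-k)}\;.
\]
This proves the first inequality. The second follows on replacing $k$ by $N-k$.
\end{proof}

\subsection{R\'enyi divergences of order close to one}

The following estimate is of the type used by Tomamichel, Colbeck and Renner~\cite{TCR}. We prove it in the form needed above.

\begin{lem}\label{lem:renyi}
Let $j\ge1$ and $0<\eta\le1$. Let $\omega,\tau$ be states with $\omega\le d^j\tau$ and $D(\omega\|\tau)\le(\beta-\eta)j$. Then $s=\eta/(24j\ln d)$ lies in $(0,1)$, and
\[
d^{-s\beta j}\,\Tr\omega^{1+s}\tau^{-s}\le e^{-\eta^2/48}\;.
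\]
\end{lem}

\begin{proof}
Write $\omega=\sum_a\lambda_a\kb{e_a}{e_a}$ and $\tau=\sum_b\mu_b\kb{f_b}{f_b}$, keeping only the positive eigenvalues. Let the random variable $\Lambda$ equal $\ln(\lambda_a/\mu_b)$ with probability $\lambda_a|\langle e_a,f_b\rangle|^2$. Then
\[
\E\,e^{s\Lambda}=\Tr\omega^{1+s}\tau^{-s}\;,\qquad\E\,\Lambda=D(\omega\|\tau)\ln d\;.
\]
Also $\E\,e^{-\Lambda}\le1$, and $\E\,e^{\Lambda}\le d^j$ because $\omega^{1/2}\tau^{-1}\omega^{1/2}\le d^j$.

Put $\ell=2j\ln d>1$. Since $\E\,e^{|\Lambda|}\le1+d^j\le e^\ell$, Jensen's inequality gives $\E\,e^{|\Lambda|/\ell}\le e$. For $0\le t\le1$ and real $y$, the power series gives $e^{ty}\le1+ty+t^2e^{|y|}$. Take $t=s\ell=\eta/12$ and $y=\Lambda/\ell$. Then
\[
\E\,e^{s\Lambda}\le\exp\big(s\,\E\,\Lambda+3t^2\big)
\le d^{s\beta j}\exp\Big(-\frac{\eta^2}{24}+\frac{\eta^2}{48}\Big)\;.\qedhere
\]
\end{proof}

\end{document}
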